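# Additive proximity based clustering: the computational price of robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Puzicha, Hofmann and Buhmann proposed axioms for additive, invariant and robust clustering criteria. We ask whether any criterion obeying them is easy to optimize. Our results cover all additive invariant criteria for two clusters. For a fixed larger number of clusters they cover the *clusterwise* criteria, which include the four robust criteria of that work. Suppose that a single object has influence at most $1/k$ on the normalized cost, or that a single dissimilarity has influence at most $1/k^2$. For $N$ objects and large $k$, every linear programming formulation then has size $2^{\Omega(k\log(eN/k))}$. If the weights are efficiently computable and $k$ grows regularly with $N$, the Exponential Time Hypothesis (ETH) gives the same bound on the time for exact minimization. In particular, under ETH no robust criterion of this kind can be minimized in polynomial time, however slowly its influences vanish. A family of criteria attains both bounds up to the constant in the exponent. Finally, every covered criterion which recovers ideal clusters of equal size needs exponentially large linear programs, whether or not it is robust, and is NP-hard if its weights are efficiently computable.

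*Keywords:* Clustering; Proximity data; Robustness; Shift invariance; Exponential Time Hypothesis; Extension complexity

## 1. Introduction

An optimization approach to clustering requires a cost function and an algorithm which minimizes it. Puzicha, Hofmann and Buhmann [1] treat these two tasks in succession. They first constrain the cost by axioms: permutation invariance, monotonicity, additivity, scale and shift invariance, and robustness. They then turn to annealing heuristics, since most partitioning problems are NP-hard. The axioms, however, leave much freedom. The weight of a dissimilarity may depend on the cluster sizes in a highly irregular way, and compactness and separation terms may be mixed. One may therefore ask whether this freedom can be used to design a criterion which is both robust and tractable.

Earlier work does not answer this question. The axiomatic studies [2,3] concern the compatibility of requirements, and [4] compares the robustness of particular methods. NP-hardness is known for particular costs, among them 2-means [5] and several graph cluster measures [6]. Closest to our argument are the reductions of Aman, Karthik and Punna [7], from coloring regular graphs to $K$-means and from a structured Max-Cut problem to 2-means. ETH bounds for discrete centers, with $K$ part of the input, are given in [8], and facets of the $K$-means polytope in [9]. Majumdar [10] proves NP-hardness of a general optimization template and specializes it to ten paradigms. A model for deriving intractability from axioms is the impracticality theorem of voting theory [11].

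What we need is a lower bound for *each* member of a class whose weights are not known in advance. To this end we attach one integer to a criterion, its *critical size*, and show that both robustness and the recovery of ideal clusters force it to be large (Section 2). We then show that a large critical size produces a large cut polytope inside the optimization problem. This yields lower bounds, which we match by an explicit construction (Section 3). The exponent of $N$ turns out to be proportional to the reciprocal of the influence of an object, and to the reciprocal square root of the influence of a dissimilarity, as long as these influences are not too small. To our knowledge this trade-off is new. Applications follow in Section 4, and all proofs are in the Appendix.

For two clusters the lower bounds need no assumption on the form of an additive invariant criterion. For three or more clusters we prove them only for clusterwise criteria.

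## 2. Invariant additive criteria

Fix $K\ge2$ and let $V=\{1,\dots,N\}$ with $N\ge4K$. A partition $\mathbf M=(C_1,\dots,C_K)$ of $V$ into nonempty clusters has size vector $n=(n_1,\dots,n_K)$. A criterion may admit only certain size vectors, for example those without singletons. We require only that it admit a *balanced* one, with all entries equal to $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$.

Dissimilarity matrices $\mathbf D$ are real and symmetric, and their diagonal is ignored. We write $\bar D$ for the mean dissimilarity and put

$$D(S)=\sum_{\{i,j\}\subseteq S}D_{ij},\qquad \operatorname{vol}_D(S)=\sum_{i\in S}\sum_{j\ne i}D_{ij}.$$

Logarithms are binary. Constants may depend on $K$.

### 2.1. Axioms

An additive cost is a sum of functions of single dissimilarities. Scale invariance makes it linear on positive matrices, and shift invariance extends linearity to all matrices. After division by $N$, the additive invariant criteria of [1] therefore fall under the following definition.

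**Definition 1** (Invariant additive criterion). A cost

$$\mathcal H(\mathbf M;\mathbf D)=\sum_{i<j}w_{ij}(\mathbf M)\,D_{ij}$$

is an *invariant additive criterion* if:

1. $w_{ij}(\mathbf M)$ depends only on $n$ and on the indices of the clusters containing $i$ and $j$;
2. $w_{ij}\ge0$ within clusters and $w_{ij}\le0$ between clusters;
3. $\sum_{i<j}w_{ij}(\mathbf M)=\sigma$ for all $\mathbf M$, with a fixed $\sigma\in\{1,-1\}$.

The shift axiom of [1] is the case $\sigma=1$. The value $\sigma=-1$ accommodates the separation criteria displayed there. Condition 1 is weaker than in [1], where a weight depends only on the sizes of the two clusters involved.

**Definition 2** (Robustness order). The influences of a dissimilarity and of an object are

$$\eta=\max_{\mathbf M,i,j}|w_{ij}(\mathbf M)|,\qquad \varepsilon=\max_{\mathbf M,i}\sum_{j\ne i}|w_{ij}(\mathbf M)|.$$

The *robustness order* is $\rho=\max\{1/\varepsilon,\,1/\sqrt\eta\}$.

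Weak robustness in [1] means $\eta\to0$ as $N\to\infty$. Since $\eta\le\varepsilon$, this is equivalent to $\rho\to\infty$. Condition 3 gives $\rho\le N$.

The condition $\varepsilon\to0$ is strong robustness, with one difference. In [1] all dissimilarities of an object are shifted by the same amount, whereas $\varepsilon$ allows them to change independently. The two notions agree when all weights have one sign. The bounds in terms of $\eta$ do not depend on this choice.

**Definition 3** (Detection). Let $K$ divide $N$. The *ideal data* consist of $K$ blocks of size $N/K$, with $D_{ij}=0$ within blocks and $D_{ij}=1$ between them. A criterion *detects ideal clusters* if, for all large such $N$, the partition into blocks is its only minimizer up to labels.

### 2.2. Clusterwise criteria

**Definition 4** (Clusterwise criterion). An invariant additive criterion is *clusterwise* if

$$\mathcal H(\mathbf M;\mathbf D)=\sum_{\nu=1}^K\big[\alpha_\nu D(C_\nu)-\beta_\nu\operatorname{vol}_D(C_\nu)\big],\tag{1}$$

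where $\alpha_\nu\ge0$ and $\beta_\nu\in\mathbb R$ are arbitrary functions of $n$. It is *explicit* if admissibility of $n$ is decidable, and these coefficients are rational and computable, in time polynomial in $N$.

*For $K=2$ every invariant additive criterion is clusterwise.* Indeed, let $a_1,a_2\ge0$ be the weights within the clusters, with $a_\nu=0$ for a singleton, and let $-b$ be the weight between them. Take $\beta_\nu=b/2$ and $\alpha_\nu=a_\nu+b$.

For general $K$, Definition 4 covers all pure compactness criteria. It also covers all criteria which in addition reward each cluster for its total dissimilarity to the remaining objects.

### 2.3. The critical size

Fix a representation (1). The *core* $S_\nu$ of a cluster is $C_\nu$ if $n_\nu\le N/2$, and $V\setminus C_\nu$ otherwise. Its size is $s_\nu=\min\{n_\nu,N-n_\nu\}$. Any two cores of a partition are nested or disjoint. An index $\nu$, and its core, are called *active* if $\alpha_\nu>0$. Put

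$$g(n)=\sum_\nu\alpha_\nu\binom{s_\nu}{2},\qquad g^*=\max_n g(n).$$

**Proposition 1.** *If $\mathcal H$ is clusterwise and all row sums of $\mathbf D$ are equal, then*

$$\mathcal H(\mathbf M;\mathbf D)=(\sigma-g(n))\,\bar D+\sum_\nu\alpha_\nu D(S_\nu).\tag{2}$$

For nonnegative data of this kind, $g(n)\bar D$ is thus the most that the size vector $n$ can gain over the baseline $\sigma\bar D$.

**Definition 5** (Critical size). Let $s(n)$ be the size of the largest active core. The *critical size* of $\mathcal H$ is

$$s=\min\{s(n):g(n)=g^*\}.$$

The next proposition shows in particular that $g^*>0$. Hence $s$ is defined and $2\le s\le N/2$.

**Proposition 2.** *Every clusterwise criterion satisfies $g^*\ge1/(4K^2)$ and $s\ge\rho/(8K^3)$.*

**Proposition 3.** *If a clusterwise criterion detects ideal clusters, then $s\ge N/K$ for all large multiples $N$ of $K$.*

## 3. Complexity of optimization

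Minimizing $\mathcal H$ is linear optimization over the polytope $P_{\mathcal H}=\operatorname{conv}\{w(\mathbf M)\}$. Its *extension complexity* $\operatorname{xc}(P_{\mathcal H})$ is the least number of inequalities in a linear program whose feasible region projects onto it. The cut polytope is

$$\mathrm{CUT}_m=\operatorname{conv}\{(z_i\oplus z_j)_{i<j}:z\in\{0,1\}^m\}.$$

We use two known facts.

* $\operatorname{xc}(\mathrm{CUT}_m)\ge1.5^{\,m-1}$, and extension complexity does not increase on passing to a face or a linear image [12,13].
* Under ETH, Max-Cut on $m$ vertices cannot be solved in time $2^{o(m)}$. This follows from sparsification [14] and the standard linear-size reduction from 3-SAT.

Write $h_N(x)=x\log(eN/x)$. This function increases on $(0,N]$, and $h_N(cx)\ge c\,h_N(x)$ for $0<c\le1$.

### 3.1. A cut polytope in every clusterwise criterion

**Theorem 1.** *Let $\mathcal H$ be clusterwise with critical size $s>2^{2K+1}$. Then a face of $P_{\mathcal H}$ maps linearly onto $\mathrm{CUT}_m$ for some*

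$$m\ge2^{-K-7}\,h_N(s).$$

*If $\mathcal H$ is explicit, Max-Cut on $m$ vertices can be solved in time polynomial in $N$ with two calls to a minimizer of $\mathcal H$ on $N$ objects.*

The difficulty is that we cannot prescribe the cluster sizes of a minimizer. Many size vectors, with unrelated weights, may be optimal at once. The proof does not try to break these ties. It finds a face on which all tied partitions solve the same problem. As in [7], regular graphs make independent sets optimal. Encoding logarithmically many bits by the choice of one object from a group is a standard device [15].

### 3.2. Lower bounds

**Theorem 2** (Robustness). *Let $\mathcal H$ be an invariant additive criterion, and assume that $K=2$ or that $\mathcal H$ is clusterwise.*

(a) *If $\rho$ exceeds a constant depending on $K$, then $\operatorname{xc}(P_{\mathcal H})\ge2^{\Omega(h_N(\rho))}$.*

(b) *Let $\mathcal H$ be explicit, and let $\rho(N)\ge k(N)$ for large $N$, where $k$ is nondecreasing and unbounded and $k(N+1)\le2k(N)$. Under ETH, $\mathcal H$ cannot be minimized in time $2^{o(h_N(k))}$ times a polynomial in the input length.*

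(c) *Let $\mathcal H$ be explicit and weakly robust. Under ETH it cannot be minimized in polynomial time. If $\rho\ge N^{\delta}$ for a fixed $\delta>0$, its minimization is NP-hard under Turing reductions.*

**Theorem 3** (Detection). *Let $\mathcal H$ be an invariant additive criterion which detects ideal clusters, and assume that $K=2$ or that $\mathcal H$ is clusterwise. Then $\operatorname{xc}(P_{\mathcal H})\ge2^{\Omega(N)}$ for multiples $N$ of $K$. If $\mathcal H$ is explicit, its minimization is NP-hard under Turing reductions, and under ETH it cannot be done in time $2^{o(N)}$ times a polynomial in the input length.*

Adding a large constant turns any $\mathbf D$ into a matrix of squared Euclidean distances without changing the minimizers [16]. The running time bounds therefore hold for such data as well.

### 3.3. Criteria which attain the bounds

Admit all partitions without singletons. This is the domain of the criterion $\mathcal H^{\mathrm{pc1}}$ favored in [1]. Define the contrast of a cluster $C$ by

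$$\varphi(C)=\frac{D(C)}{\binom{|C|}{2}}-\frac{\operatorname{vol}_D(C)}{|C|(N-1)},$$

and consider

$$\mathcal H_\lambda(\mathbf M;\mathbf D)=\bar D+\sum_\nu\lambda(n_\nu)\,\varphi(C_\nu).$$

The choice $\lambda(x)=x/N$ gives $\mathcal H^{\mathrm{pc1}}/N$. We choose instead

$$\lambda(x)=\begin{cases}2,&x=k,\\ 2x/N,&x\le N/2,\ x\ne k,\\ 0,&x>N/2.\end{cases}\tag{3}$$

**Theorem 4** (Tightness). *For every integer $k$ with $3\le k\le N/(2K)$, the choice* (3) *gives a clusterwise criterion with $\sigma=1$ which is additive in the sense of* [1]. *Its influences satisfy*

$$\varepsilon\le9/k,\qquad \eta\le6/k^2+5/N.$$

*It can be minimized by evaluating a fixed list of at most $2^{(K-1)h_N(k)}$ partitions, and $\operatorname{xc}(P_{\mathcal H_\lambda})\le2^{(K-1)h_N(k)}$.*

Theorems 2 and 4 give the least attainable complexity of a clusterwise criterion with a prescribed small influence. The entries below apply to the size of linear programs. Under the assumptions of Theorem 2(b) they also apply to running time, up to polynomial factors.

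| Prescribed influence | Range | Least attainable complexity |
|---|---|---|
| object: $\varepsilon$ | $\varepsilon\ge N^{-1+\delta}$, fixed $\delta>0$ | $N^{\Theta(1/\varepsilon)}$ |
| dissimilarity: $\eta$ | $\eta\ge10/N$ | $N^{\Theta(1/\sqrt\eta)}$ |

The criteria (3) are not meant for data analysis, since they always have a minimizer with $K-1$ clusters of size at most $k$. By Theorem 3, some failure of this kind is the price of subexponential complexity.

## 4. Applications

### 4.1. Known criteria

After normalization, five of the six criteria derived in [1], and the $K$-means cost, have the form (1):

| Criterion | $\alpha_\nu$ | $\beta_\nu$ |
|---|---|---|
| $\mathcal H^{\mathrm{pc1}}$ | $2/(N(n_\nu-1))$ | $0$ |
| $\mathcal H^{\mathrm{pc2}}$ | $2/(Kn_\nu(n_\nu-1))$ | $0$ |
| $\mathcal H^{\mathrm{ps1a}}$ | $2\beta_\nu$ | $1/(N(K-1)n_\nu)$ |
| $\mathcal H^{\mathrm{ps1b}}$ | $2\beta_\nu$ | $1/(N(N-n_\nu))$ |
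| $\mathcal H^{\mathrm{ps2b}}$ | $2\beta_\nu$ | $1/(Kn_\nu(N-n_\nu))$ |
| $K$-means | $2/((N-K)n_\nu)$ | $0$ |

All of them detect ideal clusters. A compactness criterion reaches its lower bound $0$ exactly when each cluster lies in a block. A separation criterion reaches its lower bound $-1$ exactly when each block lies in a cluster. Theorem 3 therefore applies to them for every fixed $K\ge2$, and also to their versions with size constraints that allow equal clusters. The sixth criterion, $\mathcal H^{\mathrm{ps2a}}$, is covered only for $K=2$.

### 4.2. The role of additivity

Additivity cannot be dropped. The $K$-medoids cost

$$\frac1{N-K}\sum_\nu\min_{o\in C_\nu}\sum_{j\in C_\nu\setminus\{o\}}D_{oj}$$

is monotone and invariant, and it detects ideal clusters. One dissimilarity has influence at most $1/(N-K)$ on it. Yet it is minimized in polynomial time by trying all sets of $K$ medoids.

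Strong robustness alone is no obstacle either. Take the least average dissimilarity of $\lfloor N/4\rfloor$ disjoint pairs, each lying within a cluster. This cost is monotone and invariant, and an object has influence $O(1/N)$. It is minimized by extending a minimum weight matching of that size to a partition.

## 5. Conclusion

For additive invariant criteria with two clusters, and for clusterwise criteria in general, the robustness axioms of [1] have a computational price, which we have determined up to the constant in the exponent. The results concern exact optimization in the worst case. They say nothing against approximation, or against good behavior of annealing on typical data. We have not settled whether the lower bounds hold for criteria with three or more clusters which are not clusterwise.

## Appendix

**Proof of Proposition 1.** Put $J_{ij}=D_{ij}-\bar D$ for $i\ne j$. All row sums of $\mathbf J$ vanish, so $\operatorname{vol}_J\equiv0$. Hence $2J(C)$ and $2J(V\setminus C)$ both equal minus the sum of $\mathbf J$ between $C$ and its complement. This gives $J(C_\nu)=J(S_\nu)$ and

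$$\mathcal H(\mathbf M;\mathbf D)=\sigma\bar D+\sum_\nu\alpha_\nu J(S_\nu).$$

Now substitute $J(S_\nu)=D(S_\nu)-\binom{s_\nu}2\bar D$. □

**Proof of Proposition 2.** By (1), for $i\in C_\nu$ and $j\in C_\mu$,

$$w_{ij}=\alpha_\nu\mathbf 1[\nu=\mu]-\beta_\nu-\beta_\mu.\tag{4}$$

Take a balanced partition and put $t=\lfloor N/K\rfloor$. Let $\nu\ne\mu$, and choose distinct $i,i'\in C_\nu$ and distinct $j,j'\in C_\mu$. By (4) and the sign conditions,

$$\alpha_\nu+\alpha_\mu=w_{ii'}+w_{jj'}-2w_{ij}=|w_{ii'}|+|w_{jj'}|+2|w_{ij}|.$$

Since $|\sigma|=1$, some weight has modulus at least $1/\binom N2$. Hence $\sum_\nu\alpha_\nu\ge1/\binom N2$. All cores have at least $t$ elements, and $t-1\ge N/(2K)$. Therefore

$$g^*\ge\binom t2\Big/\binom N2\ge\frac1{4K^2}.$$

Next take any admissible partition and an index $\nu$ with $s_\nu\ge2$. Choose distinct $i,i'\in C_\nu$ and distinct $j,j'\notin C_\nu$. In the following sum the coefficients $\beta$ cancel, and since all $\alpha_\mu\ge0$ we obtain

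$$\alpha_\nu\le w_{ii'}-w_{ij}-w_{i'j'}+w_{jj'}.$$

Thus $\alpha_\nu\le4\eta$. If the four objects are chosen uniformly at random, each term has expected modulus at most $\varepsilon/(s_\nu-1)$. Thus also $\alpha_\nu\le4\varepsilon/(s_\nu-1)$. Summation over the active indices gives

$$g(n)\le2K\min\{\eta\,s(n)^2,\ \varepsilon\,s(n)\}.$$

Applied to a size vector with $g(n)=g^*$ and $s(n)=s$, this yields $s^2\ge1/(8K^3\eta)$ and $s\ge1/(8K^3\varepsilon)$. □

**Proof of Proposition 3.** Suppose that $s<N/K$, and choose $n$ with $g(n)=g^*$ and $s(n)=s$. There is a partition with size vector $n$ in which every active core lies inside a block of the ideal data. Indeed, if an active cluster has more than $N/2$ objects, its core contains all other cores, and we place it in one block. Otherwise we place the active clusters in different blocks and let the inactive ones take the remaining objects.

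The ideal data are nonnegative and have equal row sums. By (2) this partition is a minimizer. It has a core of size less than $N/K$, so it is not the partition into blocks. □

**Proof of Theorem 1.** We minimize $\mathcal H$ for a sequence of matrices, each time among the minimizers of the preceding ones. The surviving partitions always span a face of $P_{\mathcal H}$.

*Step 1: independent cores.* Divide $V$ into $s$ groups $G_a$, the residue classes modulo $s$. Each has $\lfloor N/s\rfloor\ge2$ or $\lceil N/s\rceil$ elements. Let $R_{ij}=1/(|G_a|-1)$ for distinct $i,j\in G_a$, and let $R_{ij}=0$ between groups. All row sums of $\mathbf R$ equal $1$. By (2),

$$\mathcal H(\mathbf M;\mathbf R)\ge(\sigma-g^*)\bar R.$$

Equality holds exactly when $g(n)=g^*$ and every active core meets every group at most once.

Equality is attainable. Take a partition with $g(n)=g^*$ and $s(n)=s$. Its cores are pairwise nested or disjoint, so after permuting the objects they are intervals of integers. The active ones have length at most $s$.

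Let $F_1$ be the set of minimizers for $\mathbf R$. Every member of $F_1$ has $s(n)\ge s$, by Definition 5. It therefore has an active core which meets every group exactly once.

*Step 2: linear measurements.* At least $s/2$ groups have a common size $L\ge\lfloor N/s\rfloor$. Only these groups are used from now on, and each is identified with $\mathbb Z_L$.

For $a\ne b$ and $t\in\mathbb Z_L$ define a matrix $\mathbf D^{abt}$ as follows. It equals $1$ on the pairs $x\in G_a$, $y\in G_b$ with $x-y=t$. It equals $-1/(L-1)$ on pairs inside $G_a$ or inside $G_b$, and $0$ elsewhere. Its row sums vanish. For $\mathbf M\in F_1$, formula (2) gives

$$Y_{abt}(\mathbf M):=\mathcal H(\mathbf M;\mathbf D^{abt})=\sum_\nu\alpha_\nu\,\mathbf 1[\,S_\nu\text{ contains }x\in G_a,\ y\in G_b\text{ with }x-y=t\,].$$

Let the *type* $T_a$ of a group be the set of active indices whose cores meet it. With $\alpha(T)=\sum_{\nu\in T}\alpha_\nu$ we have

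$$\Gamma_{ab}:=\sum_tY_{abt}=\alpha(T_a\cap T_b).$$

Minimize all $\Gamma_{ab}$ in turn, and call the surviving set $F_2\subseteq F_1$. Each $\Gamma_{ab}$ is constant on $F_2$. Moreover, $F_2$ is closed under permutations of objects within groups, because these preserve $\mathbf R$ and $\sum_t\mathbf D^{abt}$.

*Step 3: all tied partitions solve the same problem.* Fix $\mathbf M^0\in F_2$. By Step 1 all its types are nonempty. There is thus a set $B$ of

$$q\ge s/2^{K+1}>2^K$$

groups which have one common nonempty type in $\mathbf M^0$. Consequently there is a number $A>0$ such that $\Gamma_{ab}=A$ on $F_2$ for all distinct $a,b\in B$.

For $x\in\mathbb Z_L^B$ let $\chi(x)_{abt}=\mathbf 1[x_a-x_b=t]$, and let $\Delta$ be the convex hull of these vectors. We claim that the linear map $(Y_{abt}/A)_{a,b\in B,\,t}$ sends the face spanned by $F_2$ onto $\Delta$.

Let $\mathbf M\in F_2$ be arbitrary, with its own coefficients and types. Since $q>2^K$, two groups in $B$ have the same type $T$, and then $\alpha(T)=A$. Comparison with one of these groups gives $\alpha(T_a\cap T)=A$ for every $a\in B$. Active coefficients are positive, so $T\subseteq T_a$. For distinct $a,b\in B$, the set $T_a\cap T_b$ contains $T$ and has the same weight, so it equals $T$.

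An active core with index outside $T$ therefore meets at most one group of $B$ and contributes nothing. A core with index $\nu\in T$ selects a vector $x^\nu\in\mathbb Z_L^B$. The image of $\mathbf M$ is

$$\sum_{\nu\in T}\frac{\alpha_\nu}{A}\,\chi(x^\nu)\in\Delta.$$

Conversely, let $x\in\mathbb Z_L^B$. In $\mathbf M^0$, each active core which meets a group of $B$ selects one object from every group of $B$. Two such cores are nested or disjoint. Their selections therefore agree in all groups of $B$ or differ in all of them, and there are at most $L$ distinct selections. Permute the objects within each group so that the $j$-th selection becomes $(x_a+j)_{a\in B}$. The new partition lies in $F_2$. Since $\chi$ is translation invariant, its image is $\chi(x)$. This proves the claim.

*Step 4: from differences to cuts.* Number the groups in $B$ by $0,\dots,q-1$, and normalize $x_0=0$. Every function of a difference $x_a-x_b$, and in particular every function of $x_a$, is linear in $\chi(x)$. Any satisfiable system of conditions on single differences thus defines a face of $\Delta$: maximize the number of conditions which hold.

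If $L\le3$, impose $x_a\in\{0,1\}$ for all $a$. On this face $x_a\oplus x_b=\mathbf 1[x_a-x_b\ne0]$, so the face maps linearly onto $\mathrm{CUT}_q$. Put $m=q$.

If $L\ge4$, put $d=\lfloor\frac12\log L\rfloor$, $Q=2^d$ and $p=\lfloor(q-1)/2\rfloor$. For $1\le a\le p$ impose

$$x_a\in\{0,1,\dots,Q-1\},\qquad x_{p+a}\in\{0,Q,\dots,(Q-1)Q\}.$$

The integers $Qy-x$ with $0\le x,y<Q$ are $Q^2\le L$ consecutive numbers. On this face, therefore, the residue $x_{p+b}-x_a$ determines both $x_a$ and $x_{p+b}$, for all $1\le a,b\le p$.

We may now impose $x_{p+a}=Qx_a$, which has become a condition on a difference. On the resulting face, $x_1,\dots,x_p$ range freely over $\{0,\dots,Q-1\}$. Every function of a pair $(x_a,x_b)$, including the case $a=b$, is a function of $x_{p+b}-x_a$ and hence linear in $\chi$. Taking for $z$ the $m=pd$ binary digits of $x_1,\dots,x_p$, we obtain a linear map onto $\mathrm{CUT}_m$.

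The preimage of this face of $\Delta$ is the required face of $P_{\mathcal H}$. In both cases $m\ge\frac1{16}q\log L$. Since $N/s<L+1$ and $L\ge2$, we have $eN/s\le L^4$. Hence $m\ge2^{-K-7}h_N(s)$.

*Step 5: the reduction.* Let $\mathcal H$ be explicit. There are at most $N^K$ size vectors, so $s$ is computable in polynomial time.

Let $\mathbf D^1,\dots,\mathbf D^r$ be polynomially many rational matrices of polynomial bit length. We can compute an integer $Z$ of polynomial bit length such that all values $\mathcal H(\mathbf M;\mathbf D^j)$ are multiples of $1/Z$ and have modulus at most $Z$. Successive minimization for $\mathbf D^1,\dots,\mathbf D^r$ is then the same as minimization for the single matrix

$$\sum_j(4Z^2)^{-j}\,\mathbf D^j.$$

A first call therefore gives $\mathbf M^0$, and with it $B$ and $A$. The functionals of Step 4, and minus the cut size of a given graph, are represented by linear combinations of the matrices $\mathbf D^{abt}$. We append them to the sequence in this order. After a second call, the value of the last functional gives the maximum cut size. □

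**Proof of Theorem 2.** By Section 2.2, $\mathcal H$ is clusterwise in either case. For large $\rho$, Proposition 2 and Theorem 1 give $m=\Omega(h_N(\rho))$. This proves (a).

For (b), put $f(N)=h_N(k(N))$. Then $f(N+1)\le4f(N)$ for large $N$, and $f(N)/\log N\to\infty$ because $k\to\infty$. Given a graph on $t$ vertices, search for the least $N$ whose critical size satisfies

$$s>2^{2K+1}\quad\text{and}\quad2^{-K-7}h_N(s)\ge t.$$

Such an $N$ exists by Proposition 2. Since $N-1$ fails the test, the same proposition gives $f(N-1)=O(t)$. Hence $f(N)=O(t)$ and $N=2^{o(t)}$. Pad the graph with isolated vertices and apply Theorem 1. An algorithm with running time $2^{o(f(N))}$ times a polynomial would solve Max-Cut in time $2^{o(t)}$.

For (c), weak robustness gives $\rho\to\infty$. For large $N$ define

$$k(N)=\min\Big\{k(N-1)+1,\ \min_{N'\ge N}\lfloor\rho(N')\rfloor\Big\},$$

starting from the value $1$. This function satisfies the assumptions of (b), and the reduction never needs to compute it. If $\rho\ge N^\delta$, the number $N$ found above is polynomial in $t$. □

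**Proof of Theorem 3.** By Proposition 3 and Theorem 1 we have $m=\Omega(N)$ for large multiples $N$ of $K$. This gives the bound on the extension complexity. It also reduces Max-Cut on $t$ vertices to instances with $N=O(t)$ objects. □

**Proof of Theorem 4.** Put $\ell(x)=\lambda(x)/x$. Then $0\le\ell\le2/k$, and $\ell(x)\ge2/N$ for $x\le N/2$. A pair between clusters of sizes $x$ and $y$ has weight

$$\frac{2/N-\ell(x)-\ell(y)}{N-1}.$$

This is nonpositive, because $x\le N/2$ or $y\le N/2$. A pair within a cluster of size $x$ has weight

$$\frac{2}{N(N-1)}+2\ell(x)\Big(\frac1{x-1}-\frac1{N-1}\Big)>0.$$

These weights depend only on the sizes of the clusters involved. They sum to $1$, since $\varphi$ vanishes on constant data. They have the form (4) with

$$\alpha_\nu=\frac{2\ell(n_\nu)}{n_\nu-1},\qquad\beta_\nu=\frac{\ell(n_\nu)-1/N}{N-1}.$$

Summing moduli along a row gives $\varepsilon\le2/N+4/k+4/k\le9/k$. Weights between clusters have modulus at most $4/k^2$. Weights within clusters are at most

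$$\frac1N+\max\Big\{\frac4{k(k-1)},\frac4N\Big\}\le\frac6{k^2}+\frac5N.$$

Call a cluster *large* if it has more than $k$ objects, and call a partition *lean* if it has exactly one large cluster. That cluster has at least $N-(K-1)k>N/2$ objects. Up to labels, the number of lean partitions is at most

$$\Big(\sum_{j\le k}\binom Nj\Big)^{K-1}\le2^{(K-1)h_N(k)}.$$

It remains to show that every $w(\mathbf M)$ is a convex combination of weight vectors of lean partitions. Both claims then follow, since the extension complexity of a polytope is at most its number of vertices.

We construct a random lean partition $\mathbf M'$. If a cluster of $\mathbf M$ has more than $N/2$ objects, call it the *sink*. Otherwise $\mathbf M$ has at least two large clusters, and we choose the sink by a fair coin among two fixed ones. Clusters which are not large stay unchanged. Every large cluster other than the sink is replaced by a uniformly random subset of size $2$ or $k$, and its remaining objects join the sink.

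Consider a large cluster $C_\nu$ with $n_\nu\le N/2$. Let $\pi_\nu\in\{\frac12,1\}$ be the probability that it is not the sink. Then

$$\lambda(2)=4/N\le\lambda(n_\nu)/\pi_\nu\le2=\lambda(k).$$

We can therefore randomize between the two subset sizes so that, given that $C_\nu$ is not the sink, the expected value of $\lambda$ at the new size is $\lambda(n_\nu)/\pi_\nu$.

The contrast $\varphi(C)$ is an average over the pairs in $C$ minus an average over the objects in $C$. A uniformly random subset of $C$ of any fixed size at least $2$ thus has expected contrast $\varphi(C)$. Any cluster with more than $N/2$ objects, and in particular the sink of $\mathbf M'$, contributes zero. Every cluster therefore keeps its contribution in expectation, and

$$\mathbb E\,\mathcal H_\lambda(\mathbf M';\mathbf D)=\mathcal H_\lambda(\mathbf M;\mathbf D)\quad\text{for all }\mathbf D.$$

Hence $w(\mathbf M)=\mathbb E\,w(\mathbf M')$. □
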